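# On the Price of Demand Privacy in Secure Coded Caching with Uncoded Placement and Public Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Liang and Wei studied secure coded caching with uncoded placement, publicly known multicast groups, and one file-independent key for each packet that a user misses. Their secure placement delivery arrays hide distinct demands from non-colluding users, but only for memory ratio $\mu\ge 1/2$. For smaller $\mu$ their rate is linear in the user number $K$. In this paper we ask for the best rate of any zero-error scheme in this setting, with headers delivered privately. Let $\nu=(1-\mu)/\mu$, which is the limiting rate without privacy, and let $K\to\infty$ with at least $K$ files. For $\mu\ge1/2$ the optimal private rate tends to $\nu$. For $\mu<1/2$ it stays bounded, but privacy squares it. With distinct demands it is at least $\nu^2$, and less than $\nu^2+1$ when $\nu$ is a prime power. With arbitrary demands it is at least $(1+\sqrt2(\nu-1))^2$, and at most $2\nu^2-\nu$ when $2\nu$ is an integer. So as $\mu\to0$, allowing repeated demands doubles the optimal rate. The lower bounds cover nonlinear delivery and every subpacketization. The subpacketizations of the constructions are independent of the file number.

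**Index Terms:** Coded caching, private demands, decoy system, Steiner system, transmission rate.

## I. Introduction

A coded multicast signal serves several users at once, because each of them can cancel the packets meant for the others. To do so, a user must be told which packets to cancel, and this can disclose what the others have requested. One remedy is to mix packets of unrequested files, called decoys, into the signals. This paper studies the cost of that remedy.

### A. Coded caching system

A server with $N$ files is connected to $K$ users by a shared link, and each user can store $M$ files. A scheme has two phases.

- **Placement phase:** Each file is split into $F$ packets, and the caches are filled before the demands are known. The number $F$ is the subpacketization.
- **Delivery phase:** Each user requests a file, and the server broadcasts $S$ signals of packet size. The transmission rate is $R=S/F$.

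Throughout, $\mu=M/N\in(0,1)$ is rational and $\nu=(1-\mu)/\mu$. When $K\mu$ is an integer, Maddah-Ali and Niesen [2] achieve $R=K(1-\mu)/(1+K\mu)$, which tends to $\nu$ as $K$ grows.

### B. Secure coded caching

Sengupta, Tandon and Clancy [3] protect the files from a wiretapper by encrypting each signal with a key shared by its group of receivers. Wan and Caire [4] and Kamath [5] hide the demands by adding virtual users, at a subpacketization that grows with $N$. Wan and Caire also give a scheme for $\mu\ge1/2$ in which every signal involves every file. Yan and Tuninetti [7] obtain both protections from keys that depend on the files, and Gholami et al. [8] relate such keys to private information retrieval.

When schemes are unrestricted, privacy costs at most a constant factor in rate [6], and the exact tradeoff is known for very large caches [9]. For private device-to-device caching, an unbounded gap between coded and uncoded placement appears in [10, Remark 8].

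Cheng, Liang and Wei [1] keep the architecture of [3], in which the caches are uncoded and the groups are known. They obtain privacy for distinct demands from decoys, arranged by a secure placement delivery array (SPDA). Every signal that a user receives contains a new packet of every file, which forces $\mu\ge1/2$. For smaller caches they send part of each file by unicast [1, Remark 2]. Table I lists these schemes.

**Table I: Known schemes**

| Scheme | Memory | Rate | Relation to the setting of [1] |
|---|---|---|---|
| [3] | $\mu=t/K$, plus keys | $\frac{K-t}{t+1}$ | no demand privacy |
| [4], [5] | $\mu=t/(NK)$ | $\le\frac{NK-t}{t+1}$ | real receivers are hidden |
| [7] | $M=1+\frac{t(N-1)}{K}$ | $\frac{K-t}{t+1}$ | keys depend on the files |
| [1, Theorem 3] | $\mu=\frac{K}{2K-t}$, where $t+1$ divides $K$ | $\mu\frac{K-t}{t+1}$ | inside the setting |
| [1, Remark 2] | $\mu<1/2$ | $\ge K(1-2\mu)$ | inside the setting |

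The lower bound in [1] concerns SPDAs only. It is therefore natural to ask whether the barrier at $1/2$ belongs to the arrays or to the setting, and what the best rate below it is.

### C. Contribution and organization

We show that the rate is bounded in $K$ for every $\mu>0$, and that its behaviour nevertheless changes at $\mu=1/2$. Table II gives our results for the model of Section II. The lower bounds shown are limits as $K\to\infty$ with $N\ge K$. The constructions work for every $K$.

**Table II: Main results**

| Demands | Memory | Lower bound | Achieved rate is below | Theorems |
|---|---|---|---|---|
| distinct or arbitrary | $\mu\ge1/2$ | $\nu$ | $\nu$ | 2, 4 |
| distinct | $\nu$ a prime power | $\nu^2$ | $\nu^2+1$ | 2, 5 |
| arbitrary | $2\nu\in\{2,3,\dots\}$ | $(1+\sqrt2(\nu-1))^2$ | $2\nu^2-\nu$ | 3, 6 |

The two entries in the last row differ by a factor less than $1.031$. As $\mu\to0$, the optimal rate is asymptotically $\nu$ without privacy, $\nu^2$ with distinct private demands, and $2\nu^2$ with arbitrary private demands. Thus privacy costs an unbounded factor here, and distinct demands are not the worst case.

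Our schemes do not improve on [7], which lies outside this setting. The lower bounds show that its rate cannot be reached inside it when $\mu<1/2$ and $K$ is large.

Section II states the model. Section III introduces decoy systems and the schemes they realize. Section IV proves the lower bounds, Section V gives the constructions, and Section VI concludes.

## II. System Model with Public Groups

Let $[0,K)=\{0,\dots,K-1\}$. File $W_n$, $n\in[0,N)$, consists of packets $W_{n,p}$, $p\in[0,F)$, taken from a finite abelian group $\mathcal A$ with $|\mathcal A|\ge2$. Put $Z=\mu F$. We make the setting of [1, Section II] precise as follows.

- **Placement phase:** There are fixed nonempty groups $U_0,\dots,U_{S-1}\subseteq[0,K)$, known to everyone. For each user $k$, the set $\mathcal S_k=\{s:k\in U_s\}$ has exactly $F-Z$ elements. The users in $U_s$ store a key $T_s\in\mathcal A$. The keys are uniform, mutually independent, and independent of everything else. The server also draws a secret finite random variable $\rho$, independent of the files and demands. Each user stores $Z$ packets of each file, at positions determined by $\rho$.
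- **Delivery phase:** Given the demand vector $\mathbf d$, the server broadcasts $X_s+T_s$ for $s\in[0,S)$. Here $X_s\in\mathcal A$ is any function of the files, $\mathbf d$ and $\rho$. It also sends user $k$ a header $h_k$ over a secure channel. The header is a function of $(\mathbf d,\rho)$. We include in it $d_k$, the positions of the user's cached packets, and anything else the user knows about $\rho$. User $k$ must recover $W_{d_k}$ without error from $h_k$, its cached packets and $(X_s)_{s\in\mathcal S_k}$.

The broadcast is uniform, so a wiretapper learns nothing. As in [1], keys and headers are not charged to $M$ or $R$. Several signals may have the same group.

A scheme for *distinct demands* serves all $\mathbf d$ with distinct entries, and a scheme for *arbitrary demands* serves all $\mathbf d$. It is *private* if, for each $k$, the law of the user's header, cache, keys and received broadcast depends on $\mathbf d$ only through $d_k$. Users do not collude.

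For fixed $(\mathbf d,\rho)$, each $X_s$ is a function of the library. It *depends on* a packet if changing only that packet can change $X_s$.

**Lemma 1.** Every scheme in this model has the following properties.

(a) For $s\in\mathcal S_k$, the function $X_s$ is determined by $h_k$. It depends only on $W_{d_k}$ and the packets cached by user $k$.

(b) There is a bijection $p\mapsto s(p,k)$ from the packets of $W_{d_k}$ missed by user $k$ to $\mathcal S_k$, such that $X_{s(p,k)}$ depends on $W_{d_k,p}$.

(c) The scheme is private if and only if the law of each $h_k$ depends on $\mathbf d$ only through $d_k$.

*Proof.* Fix $h_k$ and the values of the packets cached by user $k$. The decoder maps $F-Z$ signals to $F-Z$ missing packets. It is onto, since the missing packets can take any values, so it is a bijection. Its inverse expresses the signals through the missing and cached packets. This proves (a).

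It follows that any $i$ of these signals take $|\mathcal A|^i$ joint values as the missing packets vary. Hence they depend on at least $i$ missing packets in total, and Hall's marriage theorem gives (b).

In (c), necessity is clear. For sufficiency, fix the library. By (a), $h_k$ determines the user's cached packets and decrypted signals. Its keys and the remaining ciphertexts are uniform and independent of $h_k$. ∎

## III. Private Coded Caching Schemes Based on Decoy Systems

### A. Decoy system

The following structure describes how one file enters the signals when $D$ is the set of users requesting it. Let $\mathcal D$ consist of all subsets of $[0,K)$ for arbitrary demands, and of those of size at most one for distinct demands.

**Definition 1.** A $(K,F,Z,S)$ *decoy system* consists of:

- an $F$-set $\mathcal P$ of packet indices, with a $Z$-subset $\mathcal Z_k$ for each user;
- finitely many *lists* $c$, each having a nonempty group $U_c$ and, for each $D\in\mathcal D$, a set $P_c^D\subseteq\mathcal P$ whose size $n_c$ does not depend on $D$;
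- $S$ linear forms over a finite field in variables $y_{c,i}$, $i\in[0,n_c)$. Each form has a group $U$ and uses only lists with $U_c=U$. Each user belongs to the groups of exactly $F-Z$ forms.

The following conditions must hold.

- **C1.** If $k\in U_c\setminus D$, then $P_c^D\subseteq\mathcal Z_k$.
- **C2.** Let $k\in D$. For each $c$, substitute the packets of one file indexed by $P_c^D$, in any known order, for the variables $y_{c,i}$. Then the forms of user $k$ and the packets in $\mathcal Z_k$ determine the file.
- **C3.** If $D,D'\in\mathcal D$ both contain $k$ or both avoid $k$, then some permutation $\psi$ of $\mathcal P$ satisfies $\psi(\mathcal Z_k)=\mathcal Z_k$ and $\psi(P_c^D)=P_c^{D'}$ whenever $k\in U_c$.

**Example 1.** Let $\mathcal P$ consist of all subsets of $[0,K)$, and $\mathcal Z_k$ of those containing $k$. For each nonempty $U$, take the list $P_U^D=\{U\triangle D\}$, with its single variable as a form. Then C1 and C2 hold, and $\psi(T)=T\triangle D\triangle D'$ gives C3. Here $\mu=1/2$ and $S/F=1-2^{-K}$, which is one of the points in [4, Theorem 4].

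### B. Private scheme realized by a decoy system

As in [1] and [4], the packets of each file are secretly permuted.

1. **Placement phase:** Choose independent uniform bijections $\phi_n:\mathcal P\to[0,F)$. User $k$ stores $W_{n,\phi_n(x)}$ for all $n$ and all $x\in\mathcal Z_k$. It also stores one key for each of its forms.
2. **Delivery phase:** Let $D_n=\{k:d_k=n\}$. Independently for every $n$ and $c$, put $P_c^{D_n}$ in a uniformly random order $(x_{n,c,i})_i$. The signals are the forms evaluated at
$$y_{c,i}=\sum_{n\in[0,N)}W_{n,\phi_n(x_{n,c,i})}.$$
The header $h_k$ consists of $d_k$, the sets $\phi_n(\mathcal Z_k)$, and the sequences $(\phi_n(x_{n,c,i}))_i$ with $k\in U_c$. Its length does not depend on the packet size.

**Theorem 1.** A $(K,F,Z,S)$ decoy system for distinct (respectively arbitrary) demands gives a private scheme for such demands, with $\mu=Z/F$, rate $S/F$ and subpacketization $F$.

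*Proof.* By C1, user $k$ can cancel every file other than $W_{d_k}$. It then decodes by C2.

Given $\mathbf d$, the parts of $h_k$ belonging to different files are independent. For any permutation $\psi$, the bijection $\phi_n\circ\psi$ has the same law as $\phi_n$. So by C3, the law of the $n$-th part depends only on whether $d_k=n$. Lemma 1(c) gives privacy. ∎

## IV. The Minimum Transmission Rate

The bounds in this section hold for every private scheme of Section II. We follow the single file $W_0$.

Let $D=\{k:d_k=0\}$, and let $C_p$ be the set of users caching $W_{0,p}$. Then $\sum_p|C_p|=KZ$. Let $\mathcal H_p$ consist of the empty set and all subsets of those groups $U_s$ for which $X_s$ depends on $W_{0,p}$. Put
$$\mathcal N_p(k)=\{j:\{j,k\}\in\mathcal H_p\},$$
where $j=k$ is allowed. Lemma 1(a) gives two facts.

- **F1.** The members of $\mathcal H_p$ containing $k$ are determined by $h_k$.
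- **F2.** Every member of $\mathcal H_p$ is contained in $C_p\cup D$.

### A. Distinct demands

**Theorem 2.** Let $N\ge K\ge2$. Every private scheme of Section II for distinct demands satisfies
$$R\ge\max\left\{\frac{K(1-\mu)}{1+K\mu},\ \frac{K(1-\mu)}{\big(1+\sqrt{K\mu/\nu}\big)^2}\right\}.$$
The right side tends to $\max\{\nu,\nu^2\}$ as $K\to\infty$.

*Proof.* For $j\ne k$ define
$$w_k(j)=\sum_{p:\,j\in\mathcal N_p(k)}\frac1{|\mathcal N_p(k)|-1}.$$
By F1, this is a function of $h_k$. If $d_k\ne0$, then by F2 only packets cached by user $k$ contribute, so $\sum_{j\ne k}w_k(j)\le Z$.

Let $\mathbb E_j$ denote expectation when $\mathbf d$ is uniform among the distinct demand vectors with $d_j=0$. For $k\neq j$, the demand $d_k$ is then uniform over the nonzero indices. By privacy, $h_k$ has the same law for all $j\ne k$. Hence
$$\sum_j\sum_{k\ne j}\mathbb E_j\,w_k(j)\le KZ.\tag{1}$$

Suppose $D=\{j\}$ and $j\notin C_p$. Write $c=|C_p|$ and $g=|U_{s(p,j)}|$. By F2, $g\le c+1$. Put $x=(g-1)/c$, with $x=0$ if $c=0$, so that $g=1+xc$.

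Each of the $g-1$ other users $k\in U_{s(p,j)}$ has $j\in\mathcal N_p(k)$ and $|\mathcal N_p(k)|-1\le c$. So packet $p$ contributes at least $x$ to $\sum_{k\ne j}w_k(j)$.

Now choose $j$ uniformly, then $(\mathbf d,\rho)$ as in $\mathbb E_j$, and then $p$ uniformly among the $F-Z$ packets of $W_0$ missed by $j$. By (1), $\mathbb Ex\le Z/(F-Z)=1/\nu$. The placement does not depend on $\mathbf d$, so concavity gives
$$\mathbb Ec=\frac{\mathbb E\sum_p|C_p|(K-|C_p|)}{K(F-Z)}\le K\mu .$$
Since $S=\sum_j\sum_{s\in\mathcal S_j}1/|U_s|$, Lemma 1(b) gives $R=K(1-\mu)\,\mathbb E(1/g)$.

The first bound follows from $\mathbb E(1/g)\ge1/(1+\mathbb Ec)$, and does not use privacy. For the second, the Cauchy–Schwarz inequality gives
$$\mathbb E\sqrt g\le1+\mathbb E\sqrt{xc}\le1+\sqrt{K\mu/\nu},$$
and Jensen's inequality gives $\mathbb E(1/g)\ge(\mathbb E\sqrt g)^{-2}$. ∎

### B. Arbitrary demands

We now let a random half of the users request $W_0$. Any set that one user can compute is then split almost evenly by $D$. We need to control unions of several groups, which no single user may see.

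The next lemma enlarges a group to a set that all its members can approximately compute. Describing such a set by a small subset is the idea of the container method [12], [13].

Fix an integer $m\ge1$ and a family $\mathcal H$ of subsets of $[0,K)$ that is closed under taking subsets. For $A\in\mathcal H$ and $i\ge0$, define recursively
$$\mathbf b_i(A)=(b_0(A),\dots,b_{i-1}(A)),$$
$$\Gamma_i(A)=\{l:\ A\cup\{l\}\in\mathcal H,\ \mathbf b_i(A\cup\{l\})=\mathbf b_i(A)\},\qquad b_i(A)=\lfloor m|\Gamma_i(A)|/K\rfloor .$$
Here $\mathbf b_0$ is the empty vector. Set $\Gamma_i(A)=\emptyset$ if $A\notin\mathcal H$. By induction, $\Gamma_i(A)$ is determined by the members of $\mathcal H$ containing $A$.

**Lemma 2.** For every $V\in\mathcal H$ there are $A\subseteq V$ with $|A|<(m+1)^m$, and $i<m$, such that $Y=\Gamma_{i+1}(A)$ contains $V$ and
$$|Y\triangle\Gamma_i(A\cup\{l\})|\le2K/m\qquad\text{for all }l\in Y.$$

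*Proof.* Order vectors lexicographically. We claim that for $A\subseteq A'\in\mathcal H$,
$$\mathbf b_i(A')\le\mathbf b_i(A),\quad\text{and equality implies }\Gamma_i(A')\subseteq\Gamma_i(A).\tag{2}$$
The inequality is trivial for $i=0$. Suppose it holds at level $i$ for all pairs. If $\mathbf b_i(A')=\mathbf b_i(A)$ and $l\in\Gamma_i(A')$, then $A\cup\{l\}\in\mathcal H$ and
$$\mathbf b_i(A)\ge\mathbf b_i(A\cup\{l\})\ge\mathbf b_i(A'\cup\{l\})=\mathbf b_i(A')=\mathbf b_i(A).$$
So $l\in\Gamma_i(A)$. This proves the inclusion at level $i$, which in turn gives the inequality at level $i+1$.

Start with $A=\emptyset$, and add elements of $V$ one at a time as long as $\mathbf b_m(A)$ can be strictly decreased. This vector has at most $(m+1)^m$ values. So the process stops with $|A|<(m+1)^m$ and $V\subseteq\Gamma_m(A)$.

Since $\Gamma_0(A)\supseteq\dots\supseteq\Gamma_m(A)$, some $i<m$ has $|\Gamma_i(A)\setminus\Gamma_{i+1}(A)|\le K/m$. Let $l\in Y=\Gamma_{i+1}(A)$. Then $\mathbf b_{i+1}(A\cup\{l\})=\mathbf b_{i+1}(A)$. By (2) and the definition of $b_i$, the set $\Gamma_i(A\cup\{l\})$ lies in $\Gamma_i(A)$ and misses at most $K/m$ of its elements. The same is true of $Y$, and the bound follows. ∎

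Now take a private scheme for arbitrary demands with $N\ge2$. Let the demands be independent and uniform in $\{0,1\}$, so that $D$ is a uniform subset of $[0,K)$. Put $\Delta(Y)=|Y\cap D|-|Y\setminus D|$.

**Lemma 3.** Let $0<\varepsilon<1$ and $L=\lceil1/\varepsilon\rceil$. There is a function $\eta_\varepsilon(K)$, independent of the scheme and tending to $0$ as $K\to\infty$, such that for each $p$ the following hold with probability at least $1-\eta_\varepsilon(K)$.

(i) $|\Delta(Y)|\le\varepsilon K$ when $Y$ is $C_p$, its complement, or any $\mathcal N_p(k)$.

(ii) For all $V_1,\dots,V_L\in\mathcal H_p$, we have $|D\cap(V_1\cup\dots\cup V_L)|\le|C_p\setminus D|+\varepsilon K$.

*Proof.* Take $\mathcal H=\mathcal H_p$ and $m=\lceil2^L(2L+1)/\varepsilon\rceil$. Call a set *visible from $l$* if it is an intersection of between $1$ and $L$ sets $\Gamma_i(A)$ with $i<m$, $l\in A$ and $|A|\le(m+1)^m$. For fixed $\varepsilon$, the number of such descriptions is polynomial in $K$.

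By F1, the set given by a fixed description is a function of $h_l$. By privacy, $h_l$ is independent of $D\setminus\{l\}$. Given $h_l$, the value of $\Delta$ on this set is therefore within $1$ of a sum of at most $K$ independent uniform signs. By Hoeffding's inequality, for $K>m$ it exceeds $K/m$ in absolute value with probability at most $2\exp(-(K/m-1)^2/(2K))$. The same bound holds for $C_p$ and its complement, which are independent of $D$.

By a union bound, all these sets have $|\Delta|\le K/m$, except with a probability $\eta_\varepsilon(K)\to0$. Assume that they do. Since $\mathcal N_p(k)=\Gamma_0(\{k\})$, statement (i) follows.

For (ii), let $Y_u\supseteq V_u$ be given by Lemma 2. Let $I\subseteq\{1,\dots,L\}$ be nonempty. If $Y_I=\bigcap_{u\in I}Y_u$ contains a user $l$, then by Lemma 2 it differs in at most $2LK/m$ elements from a set visible from $l$. Hence $|\Delta(Y_I)|\le(2L+1)K/m$, and this also holds when $Y_I$ is empty.

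By inclusion–exclusion, $Y=\bigcup_uY_u$ has $|\Delta(Y)|\le\varepsilon K$. Every $l\in Y$ has $\{l\}\in\mathcal H_p$, so $Y\setminus D\subseteq C_p$ by F2. Therefore $|Y\cap D|\le|C_p\setminus D|+\varepsilon K$. ∎

**Theorem 3.** Fix $\mu\le1/2$. Every private scheme of Section II for arbitrary demands with $N\ge2$ satisfies
$$R\ge\big(1+\sqrt2(\nu-1)\big)^2-o(1)\qquad(K\to\infty),$$
where the error term depends only on $\mu$ and $K$.

*Proof.* For $u>0$ let
$$f(u)=\left(\max\left\{0,\ \frac{\sqrt2(1-u)-(\sqrt2-1)u}{u}\right\}\right)^2 .$$
This function is convex and nonincreasing, and $f(\mu)=(1+\sqrt2(\nu-1))^2$. By Lemma 1(b),
$$S\ \ge\ \sum_{j\in D}\sum_{s\in\mathcal S_j}\frac1{|U_s\cap D|}=\sum_p\sigma_p,\qquad\text{where }\sigma_p=\sum_{j\in D\setminus C_p}\frac1{|U_{s(p,j)}\cap D|}.\tag{3}$$

Fix $\varepsilon$ and $p$, and suppose that (i) and (ii) of Lemma 3 hold. Put $t=|C_p|/K$, $c=|C_p\setminus D|$ and $J=D\setminus C_p$. For $j\in J$ put $Q_j=U_{s(p,j)}\cap D$, which belongs to $\mathcal H_p$. By (i),
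$$c\le(t+\varepsilon)K/2,\qquad|J|\ge(1-t-\varepsilon)K/2 .$$

Let $e(A,B)$ count the pairs $(j,k)\in A\times B$ with $\{j,k\}\in\mathcal H_p$, and let $\bar D$ be the complement of $D$. Apply (i) to $\mathcal N_p(k)$, first for $k\in D$ and then for $k\in\bar D$. With the symmetry of $e$ and F2, this gives
$$e(D,D)\le e(D,\bar D)+\varepsilon K|D|\le e(\bar D,\bar D)+\varepsilon K^2\le c^2+\varepsilon K^2.\tag{4}$$

Start with $G=\emptyset$. While some $Q_j$ has more than $\varepsilon K$ elements outside $G$, add $Q_j$ to $G$. This takes fewer than $L$ steps, so (ii) gives
$$|G|\le c+\varepsilon K\le(t+3\varepsilon)K/2.$$

Let $E=\{(j,k):j\in J,\ k\in Q_j\}$, and let $E'$ be the set of reversed pairs. At most $\sum_{j\in J\cap G}|Q_j|$ pairs $(j,k)\in E\cap E'$ have $j\in G$. The others satisfy $j\in Q_k\setminus G$, so there are at most $\varepsilon K^2$ of them. Since $2|E|-|E\cap E'|=|E\cup E'|\le e(D,D)$, inequality (4) gives
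$$\sum_{j\in J\cap G}|Q_j|+2\sum_{j\in J\setminus G}|Q_j|\le c^2+2\varepsilon K^2\le(t+\delta)^2K^2/4,\tag{5}$$
where $\delta=4\sqrt\varepsilon$. On the other hand,
$$|J\cap G|+\sqrt2\,|J\setminus G|\ge\sqrt2|J|-(\sqrt2-1)|G|\ge\Big(\sqrt2(1-t-\delta)-(\sqrt2-1)(t+\delta)\Big)\frac K2.\tag{6}$$
By the Cauchy–Schwarz inequality, $\sigma_p$ times the left side of (5) is at least the square of the left side of (6). Hence $\sigma_p\ge f(t+\delta)$.

We always have $\sigma_p\ge0$ and $f(t+\delta)\le f(\delta)$, and the average of $t$ over $p$ is $\mu$. Taking expectations in (3) and using convexity,
$$R\ge f(\mu+\delta)-f(\delta)\,\eta_\varepsilon(K).$$
Let $K\to\infty$ and then $\varepsilon\to0$. ∎

## V. Constructions of Decoy Systems

All our constructions use an exact form of the decentralized placement [11]. Let $\Omega$ be a disjoint union $\Omega^+\cup\Omega^-$ of size $w$, and put
$$\mathcal P=\Omega^K,\qquad\mathcal Z_k=\{x:x_k\in\Omega^+\}.$$
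Then $F=w^K$ and $\nu=|\Omega^-|/|\Omega^+|$. Write $D(l)=1$ if $l\in D$, and $D(l)=0$ otherwise.

To verify C3 we always keep $x_k$ fixed and apply to each other coordinate a permutation of $\Omega$, which may depend on $x_k$. Such a map is a permutation of $\mathcal P$ that preserves $\mathcal Z_k$.

The following construction is used in the first two cases.

**Construction 1.** Let $e$ range over a finite index set. Suppose that $I_0(e)\subseteq\Omega^+$ and $I_1(e)\subseteq\Omega$ all have size $a$. Suppose also that the sets $I_1(e)\cap\Omega^-$ have size $b$ and partition $\Omega^-$. For each nonempty group $U$ and each $e$, define
$$P^D_{U,e}=\{x:\ \text{for all }l,\ x_l\in I_{D(l)}(e)\iff l\in U\}.$$
This list has size $n=a^{|U|}(w-a)^{K-|U|}$. Its forms are the rows of an $(nb/a)\times n$ Vandermonde matrix with distinct nodes, over a field of characteristic two with at least $F$ elements.

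Condition C1 holds because $I_0(e)\subseteq\Omega^+$. A user $k\in D\cap U$ misses exactly $nb/a$ packets of the list, and can solve for them. Moreover, when $k\in D$, each $x\notin\mathcal Z_k$ lies in exactly one list with $k\in U$, since $x_k$ determines $e$ and then $x$ determines $U$. This gives C2 and shows that each user has exactly $F-Z$ forms. Summing over the lists,
$$\frac SF=\frac{|\Omega^-|}{a}\left(1-\Big(1-\frac aw\Big)^K\right).\tag{7}$$
Only C3 remains to be checked in each case.

### A. The case $\mu\ge1/2$

**Theorem 4.** For every rational $\mu\in[1/2,1)$ and all $K$ and $N$, there is a private scheme for arbitrary demands with $R=\nu(1-(1-\mu)^K)$.

*Proof.* Choose $\Omega$ with $|\Omega^+|=\mu w$, and use a single index $e$. Take $I_0=\Omega^+$, and let $I_1$ be any set of the same size containing $\Omega^-$. For C3, apply to coordinate $l\neq k$ a permutation taking $I_{D(l)}$ to $I_{D'(l)}$. Now use (7) and Theorem 1. ∎

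### B. The case $\mu\le1/2$ with distinct demands

In the optimal SPDAs of [1], the groups that share a decoy packet are disjoint. We let them intersect like the blocks of a design. Recall that a Steiner system $S(2,a,v)$ is a family of $a$-subsets, called blocks, of $v$ points, in which every two points lie in exactly one block.

**Construction 2.** Let $\Omega^+$ be the point set of an $S(2,a,v)$ with $2\le a<v$, and fix a point $o$. For each block $e$ take a new set $O_e$ of $a-1$ symbols, and let $\Omega^-$ be the disjoint union of these sets. Apply Construction 1 with
$$I_0(e)=e,\qquad I_1(e)=O_e\cup\{o\}.$$

**Example 2.** The Fano plane gives $|\Omega^+|=7$ and $|\Omega^-|=14$. So $\mu=1/3$, and $S/F<14/3$ for every $K$.

**Theorem 5.** If an $S(2,a,v)$ with $2\le a<v$ exists, then for all $N\ge K$ there is a private scheme for distinct demands with
$$\nu=\frac{v-1}{a},\qquad R<\frac{v}{v-1}\,\nu^2.$$
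In particular, for every prime power $q$ there is one with $\mu=1/(q+1)$ and $R<q^2+q/(q+1)$.

*Proof.* There are $v(v-1)/(a(a-1))$ blocks, so $|\Omega^-|=v(v-1)/a$. The parameters follow from (7).

For C3, let $|D|,|D'|\le1$. If both contain $k$, they are equal and we take the identity. Suppose both avoid $k$. Then $x$ can lie in a list $(U,e)$ with $k\in U$ only if $x_k$ is a point of $e$. If $x_k\in\Omega^-$, leave $x$ unchanged.

Otherwise let $e$ range over the blocks through $x_k$. The $a$-sets $I_0(e)$ share the element $x_k$ and are otherwise disjoint. The $a$-sets $I_1(e)$ share the element $o$ and are otherwise disjoint. So for each $l\ne k$, one permutation of $\Omega$ takes $I_{D(l)}(e)$ to $I_{D'(l)}(e)$ for all these $e$. This gives C3, and Theorem 1 applies.

The last statement uses the projective plane $S(2,q+1,q^2+q+1)$. ∎

### C. The case $\mu\le1/2$ with arbitrary demands

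In Construction 2, a requesting user with symbol $o$ sees the lists of all blocks at once. This is harmless when nobody else requests the same file. For arbitrary demands we arrange the symbols in ordered layers instead.

**Construction 3.** For an integer $r\ge1$ let
$$\Omega^+=\{1,\dots,r\},\qquad\Omega^-=\{(h,i):1\le h\le i\le r\}.$$
Put $\omega_0(h,i)=i$ and $\omega_1(h,i)=(h,i)$. Given $D$, say that user $l$ *shows* $(h,i)$ in $x$ if $x_l=\omega_{D(l)}(h,i)$. For each nonempty group $U$ there are two kinds of lists.

- The list $(U,h)$ contains the $x$ in which the users showing $(h,h)$ are exactly those of $U$.
- For $h<i$ and $j\in U$, the list $(U,h,i,j)$ contains the $x$ in which $j$ shows $(h,i)$ and the users showing $(h,h)$ are exactly those of $U\setminus\{j\}$.

Each list has size $(w-1)^{K-|U|}$. Let $\mathbf y_c$ be the vector of variables of list $c$. The forms, over $\mathbb F_2$, are the coordinates of the vectors
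$$\mathbf y_{(U,h)}\qquad\text{and}\qquad\sum_{j\in U}\mathbf y_{(U,h,i,j)}\quad(h<i).$$

**Example 3.** For $r=2$ we have $w=5$ and $\mu=2/5$. A user outside $D$ shows $(1,1)$ with symbol $1$, and shows both $(1,2)$ and $(2,2)$ with symbol $2$. Thus two cached symbols imitate three uncached ones.

**Theorem 6.** For every integer $r\ge1$ and all $K$ and $N$, there is a private scheme for arbitrary demands that uses only XOR and has
$$\mu=\frac2{r+3},\qquad F=\left(\frac{r(r+3)}2\right)^K,\qquad R<\binom{r+1}2=2\nu^2-\nu .$$

*Proof.* Here $w=r(r+3)/2$ and $\nu=(r+1)/2$. Group $U$ has $\binom{r+1}2(w-1)^{K-|U|}$ forms. So each user has $\binom{r+1}2w^{K-1}=F-Z$ forms, and $S=\binom{r+1}2(w^K-(w-1)^K)$.

A user of $U$ shows some pair in every $x$ of a list with group $U$. If that user is outside $D$, its symbol is in $\Omega^+$. This is C1.

For C2, let $k\in D$. A packet with $x_k=(h,h)$ lies in a list $(U,h)$ with $k\in U$, and is read directly. A packet with $x_k=(h,i)$, $h<i$, lies in a list $(U,h,i,k)$. The other terms of its form come from lists $(U,h,i,j)$ with $j\ne k$. They have $k$-th coordinate $(h,h)$, so they are already known.

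For C3, if user $k$ shows nothing in $x$, then no list of user $k$ contains $x$, and we leave $x$ unchanged. Otherwise define $u$ by $x_k=u$ when $k\notin D$, and let $u$ be the first entry of $x_k$ when $k\in D$.

The only lists of user $k$ that can contain $x$ have the form $(U,u)$, or $(U,u,i,j)$ with $j\ne k$, or $(U,h,i,k)$ with $h\le u$. Membership in them is decided by $x_k$ and by which pairs of
$$E_u=\{(h,h):h\le u\}\cup\{(u,i):i>u\}$$
the other users show. The pairs in $E_u$ have distinct second entries, so both $\omega_0$ and $\omega_1$ are injective on $E_u$. Hence, for each $l\ne k$, some permutation of $\Omega$ takes $\omega_{D(l)}(e)$ to $\omega_{D'(l)}(e)$ for all $e\in E_u$. This gives C3, and Theorem 1 applies. ∎

### D. Performance analyses

Let $R_{\rm dist}$ and $R_{\rm arb}$ be the infima of the rates of private schemes of Section II for distinct and arbitrary demands. In the next theorem we let $K\to\infty$ with $N\ge K$, and each estimate holds for both the lower and the upper limit.

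**Theorem 7.** For rational $\mu\ge1/2$, both $R_{\rm dist}$ and $R_{\rm arb}$ tend to $\nu$. As $\mu\to0$, their limiting values satisfy
$$R_{\rm dist}=(1+o(1))\,\nu^2,\qquad R_{\rm arb}=2\nu^2+O(\nu).$$

*Proof.* Theorems 2 and 4 give the first statement, and Theorems 2 and 3 give the remaining lower bounds.

For the upper bounds, note that we can run independent copies of a scheme and append packets cached by everyone. This raises the memory ratio to any larger rational value below $1$, without raising the rate.

For distinct demands, apply Theorem 5 with the least prime $q\ge\nu$. The prime number theorem gives $q/\nu\to1$. For arbitrary demands, apply Theorem 6 with $r=\lceil2\nu-1\rceil$. ∎

Table III compares the limiting rates with the scheme of [1]. Our gain in rate comes with the subpacketization $w^K$, which is larger than that of the SPDAs in [1], though still independent of $N$.

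**Table III: Rates for large $K$**

| $\mu$ | No privacy | Distinct demands | Arbitrary demands | Scheme of [1] |
|---|---|---|---|---|
| $1/3$ | $2$ | $[4,\ 4.67]$ | $[5.82,\ 6]$ | $\ge K/3$ |
| $1/4$ | $3$ | $[9,\ 9.75]$ | $[14.65,\ 15]$ | $\ge K/2$ |
| $1/10$ | $9$ | $[81,\ 81.9]$ | $[151.6,\ 153]$ | $\ge4K/5$ |

**Remark 1.** The barrier at $1/2$ returns if users pool their headers. Let $N>K$, and suppose that for each $j$ the joint law of the other users' headers does not depend on $d_j$. Let $m_j$ be the number of signals of user $j$ that have another receiver. By Lemma 1(a), the other users' headers determine these signals as functions of the library.

If only user $j$ requests $W_0$, these signals depend on at least $m_j$ of its packets, by Lemma 1(b). If user $j$ switches to an unrequested file, they depend on at most $Z$ packets of $W_0$. Hence $m_j\le Z$. So each user has at least $F-2Z$ unicast signals, and $R\ge K(1-2\mu)$.

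## VI. Conclusion

We studied demand privacy against non-colluding users, with uncoded placement, public groups, private headers and one file-independent key per missing packet. For many users and at least as many files, privacy is asymptotically free when $\mu\ge1/2$. For smaller $\mu$, decoy systems replace the linear rate of [1] by a rate bounded in $K$. As $\mu\to0$, our bounds determine the optimal rate to leading order: it is $\nu^2$ for distinct demands and $2\nu^2$ for arbitrary demands.

We have not determined the exact limits at a fixed $\mu<1/2$. The error term in Theorem 3 also decays very slowly, and a sharp bound for moderate $K$ remains open.
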